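\documentclass[a4paper,11pt]{article}
\usepackage[round]{natbib}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=3cm]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Time Adds Up:\\ Recovering Cardinal Utility from Noisy Choices\\ on Rich Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Response times can reveal a preference without assumptions on the distribution of utility noise. However, the known pairwise criterion is incomplete, is only ordinal, and never favors the option that is chosen less often. We show that the model behind this criterion reveals much more when options vary in a compact convex set of attributes. Suppose the data come from a random utility function whose realizations are uniformly Lipschitz and uniformly increasing along one line segment. Then the distributions of choices and response times on a fine enough finite grid determine mean utility, up to origin and unit, to any desired precision. Neither the shape of the noise nor the chronometric function needs to be known, and the conclusion holds against all random utility models with a chronometric function, regular or not. If realizations are uniformly smooth and rarely almost flat, one correctly ranked pair that passes the known criterion with slack can replace the segment, and the error vanishes polynomially in the mesh. Within such smooth models, data on all pairs identify cardinal utility even if the chronometric function is drawn, independently of utility, from an arbitrary unknown distribution.
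\end{abstract}

\section{Introduction}

A random utility model splits the value of an option into a mean, which represents preferences, and noise. Welfare analysis needs the mean. A choice shows only the sign of a realized utility difference, so an option can win most of the time by a little, lose occasionally by a lot, and be worse on average. Applied work usually excludes this possibility by assuming a distribution for the noise.

\citet{AFN}, henceforth AFN, proposed to use response times instead.\footnote{Numbered references to AFN follow the 2018 working paper, arXiv:1811.02497.} In their model, an unknown decreasing \emph{chronometric function} maps the realized absolute utility difference into a response time. They prove that a preference for $x$ over $y$ is revealed, whatever the noise, if $x$ is at least as likely as $y$ to have been chosen by every deadline. This criterion has three limitations. It is often silent: in the application of their published article, it decides slightly more than 60\% of the stochastic choices. It gives no utility magnitudes. And it can never favor the option that is chosen less often. In particular, it does not recover the preference in the example that AFN use to show why symmetric noise is a dangerous assumption.

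In this paper, we show that all three limitations can be overcome within the same model, provided that the domain of options is rich. The model contains a restriction that a pair-by-pair analysis leaves unused: mean utility differences must add up along chains of options, under one chronometric function. We study this restriction when options form a compact convex set, such as a set of bundles, dated payments, or lotteries.

Theorem \ref{T1} is the main result. Suppose behavior is driven by a random utility function whose realizations have bounded slope and increase, at a rate bounded away from zero, along one line segment. The segment could describe a growing cash payment. The noise may be skewed, multimodal, heteroskedastic, and correlated across options. Then every model of AFN's unrestricted class that fits the data on a fine finite grid has almost the true utility function, up to origin and unit. The required mesh depends on the slope bounds, but not otherwise on the noise or on the chronometric function. Consequently, every strict preference is revealed by finitely many choice problems.

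The analyst does not have to impose these regularity conditions. She considers all models that fit the data, with a separate and arbitrary noise distribution for each pair, exactly as in AFN. Her bounds on utility are valid whenever one of those models is true. The conditions only guarantee that the bounds turn out to be narrow.

To see the idea, let $U$ be the true random utility, $u$ its mean, and $w$ the utility function of a competing model. The competitor translates response times into its own units, which leads to
\[ w(x)-w(y)=\E\, k\big(U(x)-U(y)\big)\]
for some odd and increasing distortion $k$. If $k$ had a finite positive derivative at zero, adding up small steps would show that $w$ is affine in $u$. But nothing is known about $k$, and its behavior near zero is what decides between counting choices and weighing them. We therefore eliminate $k$. Let $Z$ and $Y$ be independent draws of the random marginal utility at two points $x$ and $y$. Magnifying the equation around these points gives, roughly, a function $\kappa$ with
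\[ \E\,\kappa(sZ)=s\,w'(x)\quad\text{and}\quad \E\,\kappa(sY)=s\,w'(y)\quad\text{for all step sizes } s.\]
Now use the noise at one point as the step size at the other. Setting $s=Y$ in the first equation and $s=Z$ in the second gives the same left-hand side, $\E\,\kappa(YZ)$. Hence $u'(y)w'(x)=u'(x)w'(y)$, so the two marginal utilities are proportional.

Theorem \ref{T2} makes this argument quantitative. It assumes that realizations have uniformly bounded derivatives up to order three and are rarely almost flat. No direction of certain improvement is then needed. One correctly ranked pair that passes AFN's criterion with slack reveals cardinal utility on the whole grid, with an error that is polynomial in the mesh.

Theorem \ref{T3} addresses noise in response times. It allows the chronometric function to be random, with an arbitrary unknown distribution that is independent of utility. Within the class of smooth models, data on all pairs still identify mean utility up to origin and unit. If the data describe a population, this identifies utilitarian welfare without linking any two responses to the same person.

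The remainder of the paper proceeds as follows. Section \ref{S2} sets up the model, and Section \ref{S3} proves the three theorems. Section \ref{S4} applies them to standard behavioral models. For regular mixed logit and probit data, it also recovers the noise distributions and the chronometric function. Section \ref{S5} reviews related work, and Section \ref{S6} concludes. The appendices contain the remaining proofs and two counterexamples.

\section{Formal Setting and Definitions}\label{S2}

Let $X\subset\RR^d$ be a compact convex set of options with non-empty interior. We choose units so that its diameter is at most one. The analyst observes all binary choice problems within a set $S\subseteq X$ of at least two options.

\begin{definition}
A \emph{stochastic choice function with response times} (SCF-RT) on $S$ specifies, for all distinct $x,y\in S$ and all $t\geq0$, the probability $H(x,y)(t)$ that $x$ is chosen over $y$ by time $t$, where $H(x,y)(0)=0$.
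\end{definition}

In AFN's notation, $H(x,y)(t)=p(x,y)F(x,y)(t)$. Their criterion for a preference for $x$ over $y$ is that $H(y,x)(t)\leq H(x,y)(t)$ for all $t$.

A \emph{chronometric function} is a continuous function $r:(0,\infty)\to[0,\infty)$ that is strictly decreasing where it is positive, with $r(0+)=\infty$ and $r(\infty)=0$.

\begin{definition}
A \emph{random utility model with a chronometric function} (RUM-CF) is a triple $(w,\tilde v,r)$, where $w:S\to\RR$, $r$ is a chronometric function, and $\tilde v(x,y)$ is an integrable random variable for all distinct $x,y\in S$, such that
\begin{itemize}
\item[] (RUM.1)\quad $\E\,\tilde v(x,y)=w(x)-w(y)$, and
\item[] (RUM.2)\quad $\tilde v(y,x)$ is distributed as $-\tilde v(x,y)$.
\end{itemize}
It \emph{rationalizes} $H$ if $H(x,y)(t)=\PP[\tilde v(x,y)>0,\ r(\tilde v(x,y))\leq t]$ for all distinct $x,y\in S$ and all $t\geq 0$. A rationalizable SCF-RT \emph{reveals a strict preference} for $x$ over $y$ if $w(x)>w(y)$ in every RUM-CF that rationalizes it.
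\end{definition}

This is AFN's unrestricted class, slightly enlarged: we do not require densities or connected supports, and an exact tie produces no response. Noise distributions of different pairs are linked only through their means.

We keep the models that the analyst entertains separate from the process that generates the data.

\begin{definition}
A \emph{process} is a pair $(U,a)$. Here $U$ is a random function on $X$ with finite mean $u(x)=\E\,U(x)$. The \emph{response function} $a(v,t)$ is the probability that an option with realized utility advantage $v\in\RR$ is chosen by time $t$. It is non-decreasing in $v$, with $a(v,0)=0$ for all $v$ and $a(v,\infty)>a(-v,\infty)$ for $v>0$. The process \emph{generates}
\[H(x,y)(t)=\E\,a\big(U(x)-U(y),t\big).\]
\end{definition}

The leading case is an \emph{additive model} $(U,\xi,R)$, in which
\[a(v,t)=\PP[v+\xi>0,\ R(v+\xi)\leq t].\]
Here $R$ is a random, strictly positive chronometric function. The shock $\xi$ is either zero or \emph{Fechnerian}, meaning that it is integrable with a continuous, symmetric, strictly positive density. The three components are independent. If $R$ is deterministic, an additive model is itself a RUM-CF, with utility function $u$ and $\tilde v(x,y)=U(x)-U(y)+\xi$. Its data are therefore rationalizable.

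Choices alone remain uninformative on a rich domain. Suppose that $\xi=0$ and that each of $x$ and $y$ is sometimes chosen over the other. Multiplying $U$ by a large constant on the event $U(x)>U(y)$, or on the event $U(x)<U(y)$, changes no choice probability and gives $u(x)-u(y)$ either sign. Response times restrict competing models as follows.

\begin{lemma}\label{L1}
Let $(U,a)$ generate $H$ on $S$, and let $(w,\tilde v,r)$ rationalize $H$. Define $A(v)=\int_0^\infty a(v,r(s))\,ds$, and let $k(v)=A(v)-A(-v)$ on the interval where $A(|v|)<\infty$. Then $k$ is odd, non-decreasing, and positive for $v>0$. For distinct $x,y\in S$,
\begin{gather}
\E\,A\big(U(x)-U(y)\big)=\int_0^\infty H(x,y)(r(s))\,ds<\infty,\label{e.A}\\
w(x)-w(y)=\E\,k\big(U(x)-U(y)\big).\label{e.k}
\end{gather}
\end{lemma}

Two distinct reference options $x^*,y^*\in X$ will fix the origin and unit of utility. For a function $f$ with $f(x^*)>f(y^*)$, write
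\[\bar f(x)=\frac{f(x)-f(y^*)}{f(x^*)-f(y^*)}.\]
An \emph{$\varepsilon$-grid} is a finite set $S\subset X$ that contains $x^*$ and $y^*$ and has a point within distance $\varepsilon$ of each point of $X$. Let $[x]$ be the point of $S$ nearest to $x$, with ties broken by a fixed order. In the proofs we extend $w$ to $X$ by $w(x)=w([x])$, so that (\ref{e.k}) becomes
\begin{equation}\label{e.grid}
w(x)-w(y)=\E\,k\big(U([x])-U([y])\big)\quad\text{for all }x,y\in X.
\end{equation}

\section{Revealed Utility}\label{S3}

\subsection{The Regular Case}

Let $z(s)=y^*+s(x^*-y^*)$ for $s\in[0,1]$. A random utility $U$ is \emph{$L$-regular} if, with probability one,
\begin{itemize}
\item[] (R.1)\quad $|U(x)-U(y)|\leq L|x-y|$ for all $x,y\in X$, and
\item[] (R.2)\quad $U(z(s'))-U(z(s))\geq (s'-s)/L$ for all $0\leq s<s'\leq1$.
\end{itemize}
It is \emph{regular} if it is $L$-regular for some $L$. Kinks are allowed, and monotonicity is required on a single segment only.

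\begin{theorem}\label{T1}
Fix $X$, $x^*$, $y^*$, and $L$. For every $\eta>0$ there is an $\varepsilon>0$ with the following property. If $H$ is generated on an $\varepsilon$-grid $S$ by any process with $L$-regular utility, then every RUM-CF $(w,\tilde v,r)$ that rationalizes $H$ satisfies $w(x^*)>w(y^*)$ and
\[\max_{x\in S}|\bar w(x)-\bar u(x)|\leq\eta.\]
\end{theorem}

\begin{proof}
Constants $C$ in this proof depend only on $L$.

\emph{Step 1: The distortion grows at most linearly.} By (R.2), $U(x^*)-U(y^*)\geq1/L$. Lemma \ref{L1} gives $A(1/L)<\infty$ and $w(x^*)-w(y^*)\geq k(1/L)>0$. After changing the origin and unit of the RUM-CF, we may assume $w(y^*)=0$ and $w(x^*)=1$.

Let $\varepsilon\leq1/(8L^2)$, and let $N$ be a positive integer with $N\leq1/(4L^2\varepsilon)$. For $i=1,\ldots,N$,
\[U([z(i/N)])-U([z((i-1)/N)])\geq\frac1{LN}-2L\varepsilon\geq\frac1{2LN}.\]
Adding (\ref{e.grid}) over these $N$ steps gives $k(1/(2LN))\leq1/N$. Put $\rho=1/(2L)$. For $0<v\leq\rho$, take $N$ to be the integer part of $\min\{1/(2Lv),1/(4L^2\varepsilon)\}$. Since $k$ is monotone and odd, this yields
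\begin{equation}\label{e.lin}
|k(v)|\leq C(|v|+\varepsilon)\quad\text{for }|v|\leq\rho.
\end{equation}
By (\ref{e.grid}) and (R.1), it follows that
\begin{equation}\label{e.lip}
|w(x)-w(y)|\leq C(|x-y|+\varepsilon)
\end{equation}
when $|x-y|\leq\rho/(2L)$. Dividing a segment into boundedly many pieces extends (\ref{e.lip}) to all $x,y\in X$.

\emph{Step 2: Passing to a limit.} Suppose the theorem fails for some $\eta$. Then there are counterexamples $(S_n,U_n,w_n,k_n)$ with $\varepsilon_n\to0$. Only differences of $U_n$ matter, so let $U_n(y^*)=0$. The functions that vanish at $y^*$ and satisfy (R.1) and (R.2) form a compact set in the uniform norm. By the theorems of Prokhorov and Skorokhod, we may pass to a subsequence and assume that $U_n\to U$ uniformly, almost surely, for an $L$-regular $U$. The normalized means $\bar u_n$ then converge uniformly to $\bar u$, where $u=\E\,U$.

By (\ref{e.lip}) and the Arzel\`a--Ascoli argument, we may also assume that $w_n$ converges uniformly to a Lipschitz function $w$ with $w(y^*)=0$ and $w(x^*)=1$. By (\ref{e.lin}) and Helly's selection theorem, we may assume that $k_n$ converges at every point of $[-\rho,\rho]$ to a non-decreasing $k$ with $|k(v)|\leq C|v|$. We will reach a contradiction by showing $w=\bar u$.

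Fix $x,y\in X$ and $\zeta>0$ with $L|x-y|+\zeta\leq\rho$, and let $V=U(x)-U(y)$. Almost surely, the argument of $k_n$ in (\ref{e.grid}) eventually lies between $V-\zeta$ and $V+\zeta$. The integrands are uniformly bounded for large $n$, so Fatou's lemma gives
\begin{equation}\label{e.sand}
\E\,k(V-\zeta)\leq w(x)-w(y)\leq\E\,k(V+\zeta).
\end{equation}

\emph{Step 3: Magnifying.} By Helly's theorem and a diagonal argument, there are $\tau_j\downarrow0$ such that $k(\tau_jv)/\tau_j$ converges for every $v\in\RR$. The limit $\kappa$ is non-decreasing and satisfies $|\kappa(v)|\leq C|v|$. Denote its left and right limits by $\kappa_-$ and $\kappa_+$.

Call an interior point $x$ \emph{good} if $w$ is differentiable at $x$ and $U$ is almost surely differentiable at $x$. Almost every point is good, by the theorems of Rademacher and Fubini. At a good point, $\nabla u(x)=\E\,\nabla U(x)$ by dominated convergence.

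Let $x$ be good, $e\in\RR^d$, and $Z=\nabla U(x)\cdot e$. Apply (\ref{e.sand}) to the pair $(x+\tau_je,x)$ with $\tau_j\zeta$ in place of $\zeta$, and divide by $\tau_j$. The difference quotients of $U$ are bounded and converge to $Z$, so Fatou's lemma gives $\E\,\kappa(Z-2\zeta)\leq\nabla w(x)\cdot e\leq\E\,\kappa(Z+2\zeta)$. Letting $\zeta\downarrow0$,
\begin{equation}\label{e.blow}
\E\,\kappa_-(\nabla U(x)\cdot e)\leq\nabla w(x)\cdot e\leq\E\,\kappa_+(\nabla U(x)\cdot e).
\end{equation}
This holds, with the same $\kappa$, for every good $x$ and every $e\in\RR^d$.

\emph{Step 4: Exchanging the noise.} Since $u$ is Lipschitz and not constant, there are a good point $y$ and a vector $f$ with $\nabla u(y)\cdot f\neq0$. Let $Y$ be distributed as $\nabla U(y)\cdot f$ and independent of $Z$. For $s>0$, replace $e$ by $sYe$ in (\ref{e.blow}) and average over $Y$. This shows that $s\,(\E Y)\,\nabla w(x)\cdot e$ lies in the interval
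\[\big[\,\E\,\kappa_-(sYZ),\ \E\,\kappa_+(sYZ)\,\big].\]
Applying (\ref{e.blow}) at $y$ to the vector $sZf$ and averaging over $Z$ shows that $s\,(\E Z)\,\nabla w(y)\cdot f$ lies in the same interval.

The function $\kappa$ has at most countably many discontinuities, none of them at zero, and $YZ$ has at most countably many atoms. Hence the interval is a single point for all but countably many $s$. Therefore
\[(\nabla u(y)\cdot f)\,(\nabla w(x)\cdot e)=(\nabla u(x)\cdot e)\,(\nabla w(y)\cdot f)\]
for all good $x$ and all $e$. Thus $\nabla w=c\nabla u$ almost everywhere for a constant $c$, and the Lipschitz function $w-cu$ is constant on $X$. The normalization of $w$ gives $w=\bar u$.
\end{proof}

Step 4 is where the mean, rather than some other statistic of the noise, is singled out. Because utility differences add up, the middle term of (\ref{e.blow}) is linear in the step $e$. A random step therefore enters only through its expectation.

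\begin{corollary}\label{C1}
Let a rationalizable SCF-RT on $X$ be generated by a process with regular utility. If $u(x)>u(y)$, then the data on any sufficiently fine grid containing $x$ and $y$ reveal a strict preference for $x$ over $y$. Every RUM-CF that rationalizes the data on all of $X$ has $w=cu+b$ for some $c>0$ and $b\in\RR$.
\end{corollary}

\begin{example}\label{X1}
Let the option $(m,\pi)\in[1,20]\times[1/20,1]$ pay $m$ with probability $\pi$. Consider the additive model with $U(m,\pi)=\pi m^\alpha$, where $\alpha$ is uniform on $[0.4,1.4]$, with $\xi=0$ and any deterministic $R$. Example 1 of AFN compares $x=(20,1/20)$ with $y=(1,1)$. Option $x$ is chosen with probability $0.4$, although $u(x)-u(y)\approx0.05>0$.

Neither AFN's criterion nor its transitive closure finds this preference on any grid. Indeed, $\log U$ is affine in $\alpha$, so an option chosen at least half of the time is weakly better for the median type $\alpha=0.9$, and this type strictly prefers $y$. But $U$ is regular, since it is uniformly Lipschitz and increases in $\pi$ at a rate of at least one. By Corollary \ref{C1}, finitely many additional lotteries reveal the strict preference for $x$.
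\end{example}

Appendix \ref{AppB} shows that neither (R.1) nor (R.2) can simply be dropped.

\subsection{The Smooth Case}

Theorem \ref{T1} gives no explicit mesh, and it needs a direction in which all realizations agree. Smoothness addresses both points. For $\theta\in(1/2,1)$, call $U$ \emph{$\theta$-smooth} if, for some $L$,
\begin{itemize}
\item[] (S.1)\quad almost surely, $U$ is three times continuously differentiable on $X$, and its derivatives of orders one to three have norm at most $L$, and
\item[] (S.2)\quad $\E\,|\nabla U(x)|^{-\theta}\leq L$ for all $x\in X$.
\end{itemize}
Call $U$ \emph{smooth} if this holds for some such $\theta$. Condition (S.2) says that realizations are rarely almost flat at any given point. It holds for every $\theta<1$ if gradients are bounded away from zero, and also if $U(x)=-|x-z|^2$ for a random ideal point $z$ with bounded density.

The choice of $x^*$ over $y^*$ is \emph{clear} if $H(x^*,y^*)$ is not identically zero and, for some $\lambda<1$,
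\[H(y^*,x^*)(t)\leq\lambda\,H(x^*,y^*)(t)\quad\text{for all }t.\]
This is AFN's criterion with slack. In an additive model with deterministic $R$, it implies $u(x^*)>u(y^*)$.

\begin{theorem}\label{T2}
Consider a process with $\theta$-smooth utility in which $u(x^*)>u(y^*)$ and the choice of $x^*$ over $y^*$ is clear. There are constants $C,\varepsilon_0>0$ such that, for every $\varepsilon$-grid $S$ with $\varepsilon\leq\varepsilon_0$, every RUM-CF that rationalizes the data on $S$ satisfies $w(x^*)>w(y^*)$ and
\[\max_{x\in S}|\bar w(x)-\bar u(x)|\leq C\,\varepsilon^{(2\theta-1)/3}.\]
\end{theorem}

The bound (\ref{e.lin}) is no longer available. The following lemma replaces it by averaging over directions.

\begin{lemma}\label{L2}
Let $g$ be a random vector with $\E|g|^{-\theta}\leq L$. Let $e$ be independent of $g$, with a density that is bounded by $B$ and supported in the unit ball. There is a constant $C$, depending only on $d$, $\theta$, $L$, and $B$, such that $\E|g\cdot e|^{-\theta}\leq C$ and the following holds. If $k$ is non-decreasing on $[-\rho,\rho]$, if $\tau\neq0$, and if $V$ and $\tau g\cdot e$ take values in $[-\rho,\rho]$ and differ by at most $|\tau|\zeta$, then
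\[\E\,|k(V)-k(\tau g\cdot e)|\leq C\zeta^\theta\big(k(\rho)-k(-\rho)\big).\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{T2}]
Constants, including those implicit in $O(\cdot)$, may depend on the process but not on $\varepsilon$, $S$, the RUM-CF, or the point $x$. Put $\delta=\varepsilon^{1/3}$ and assume that it is small.

\emph{Step 1: Normalization.} Let $V^*=U(x^*)-U(y^*)$, and choose $\rho>0$ with $\PP[V^*\geq\rho]>0$. Since the choice is clear, Lemma \ref{L1} gives
\[w(x^*)-w(y^*)\geq(1-\lambda)\,\E\,A(V^*)\geq(1-\lambda)\,\PP[V^*\geq\rho]\,A(\rho)>0.\]
Normalize so that $w(y^*)=0$ and $w(x^*)=1$. Then $|k|\leq A(\rho)\leq C$ on $[-\rho,\rho]$. Applying (\ref{e.grid}) to boundedly many short steps gives $|w|\leq C$ on $X$. All arguments of $k$ below are $O(\delta)$ and hence lie in $[-\rho,\rho]$.

For $|e|\leq1$ and $x\pm\tau e\in X$, Taylor's theorem gives
\begin{equation}\label{e.taylor}
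U([x+\tau e])-U([x-\tau e])=2\tau\nabla U(x)\cdot e+O(|\tau|^3+\varepsilon).
\end{equation}
The corresponding error in Lemma \ref{L2} is of order $\omega(\tau)=(\tau^2+\varepsilon/|\tau|)^\theta$. Since $\varepsilon=\delta^3$, any random variable $T$ with $|T|\leq L$ and $\E|T|^{-\theta}\leq C$ satisfies
\begin{equation}\label{e.omega}
\E\,\omega(\delta T)=O(\delta^{2\theta}).
\end{equation}

\emph{Step 2: Comparisons around $x$.} Let $X_\delta$ be the convex set of points $x$ such that the ball of radius $2L\delta$ around $x$ lies in $X$. Let $\psi$ be an infinitely differentiable, even probability density supported in the unit ball. Put $q=-\nabla\psi$. Then $q$ is odd, and integration by parts gives $\int(g\cdot e)q(e)\,de=g$ for every vector $g$.

For $x\in X_\delta$ and $0<|\tau|\leq L\delta$, define $w_\tau(x)=\int w(x+\tau e)\psi(e)\,de$. Differentiating this convolution, and then using (\ref{e.grid}), (\ref{e.taylor}), and Lemma \ref{L2} with $e$ uniform,
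\begin{align}
2\tau\nabla w_\tau(x)&=\int\big[w(x+\tau e)-w(x-\tau e)\big]q(e)\,de\nonumber\\
&=\int\E\,k(2\tau\nabla U(x)\cdot e)\,q(e)\,de+O(\omega(\tau)).\label{e.x}
\end{align}
Also, $U([x+\tau e])-U([x])=\tau\nabla U(x)\cdot e+O(\tau^2+\varepsilon)$. The function $k(\tau\nabla U(x)\cdot e)$ is odd in $e$, so it integrates to zero against $\psi$. Lemma \ref{L2} therefore gives
\begin{equation}\label{e.moll}
w_\tau(x)-w(x)=O\big((|\tau|+\varepsilon/|\tau|)^\theta\big).
\end{equation}

\emph{Step 3: A reference comparison.} Since $u$ is not constant, there is a random point $y$ with $\E\,\nabla u(y)\neq0$ whose density $\beta$ is infinitely differentiable and compactly supported in the interior of $X$. Choose a random vector $f$ with bounded density on the unit ball such that $m=\E\,\nabla u(y)\cdot\E f\neq0$. With $U$, $y$, and $f$ independent, let $Y$ be a copy of $\nabla U(y)\cdot f$ that is independent of $U$. Then $|Y|\leq L$, $\E Y=m$, and $\E|Y|^{-\theta}\leq C$ by Lemma \ref{L2}.

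Since $w$ is bounded, expanding $\beta$ gives
\[\E\big[w(y+\tau f)-w(y-\tau f)\big]=\E\int w(z)\big[\beta(z-\tau f)-\beta(z+\tau f)\big]dz=2\tau\gamma+O(\tau^2),\]
where $\gamma=-\int w(z)\,\E f\cdot\nabla\beta(z)\,dz=O(1)$. Using (\ref{e.grid}), (\ref{e.taylor}), and Lemma \ref{L2} on the left-hand side, we obtain
\begin{equation}\label{e.y}
\E\,k(2\tau Y)=2\tau\gamma+O(\omega(\tau))\quad\text{for }0<|\tau|\leq L\delta.
\end{equation}

\emph{Step 4: Exchanging the noise.} For $x\in X_\delta$, define
\[W(x)=\E\big[Yw_{\delta Y}(x)\big]\quad\text{and}\quad J(x)=\int\E\,k\big(2\delta Y\,\nabla U(x)\cdot e\big)\,q(e)\,de.\]
We may differentiate $W$ under the expectation, because $|Y\nabla w_{\delta Y}|\leq C/\delta$. Put $\tau=\delta Y$ in (\ref{e.x}) and average over $Y$. Next, put $\tau=\delta\nabla U(x)\cdot e$ in (\ref{e.y}), average over $U$, and integrate against $q$. By (\ref{e.omega}), the results are
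\[J(x)=2\delta\nabla W(x)+O(\delta^{2\theta})\quad\text{and}\quad J(x)=2\delta\gamma\nabla u(x)+O(\delta^{2\theta}).\]
Hence $\nabla(W-\gamma u)=O(\delta^{2\theta-1})$ on $X_\delta$. By (\ref{e.moll}), $W=mw+O(\delta^\theta)$ on $X_\delta$. Since $\theta>2\theta-1$, the function $D=w-(\gamma/m)u$ is within $O(\delta^{2\theta-1})$ of a constant on $X_\delta$.

\emph{Step 5: The boundary.} Fix a ball of radius $2\rho_0$ in $X$, and let $z$ be uniform on the concentric ball of radius $\rho_0$. For any $x\in X$, put $e=z-x$, $\tau=2L\delta/\rho_0$, and $x_j=x+j\tau e$ for $j=0,1,2$. By convexity, $x_1,x_2\in X_\delta$. Both $U([x_1])-U([x_0])$ and $U([x_2])-U([x_1])$ equal $\tau\nabla U(x)\cdot e+O(\delta^2)$. By (\ref{e.grid}) and Lemma \ref{L2},
\[\E\big[w(x_2)-2w(x_1)+w(x)\big]=O(\delta^\theta).\]
The same second difference of $u$ is $O(\delta^2)$. Thus $D(x)=2\E D(x_1)-\E D(x_2)+O(\delta^\theta)$, and $D$ is within $O(\delta^{2\theta-1})$ of a constant on all of $X$. Evaluating at $x^*$ and $y^*$ gives $\gamma/m=1/(u(x^*)-u(y^*))+O(\delta^{2\theta-1})$. Therefore $w=\bar u+O(\delta^{2\theta-1})$.
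\end{proof}

In AFN, a pair that passes the criterion reveals one preference. Under smoothness, one pair that passes it with slack determines the whole utility scale. The options being ranked need not be connected to that pair by any chain of directly revealed preferences.

\subsection{The Noisy Case}

Theorems \ref{T1} and \ref{T2} allow noisy response times in the true process. Their conclusions, however, concern models with one deterministic chronometric function, and noisy data need not be rationalizable by such a model. We now let the analyst allow for any distribution of chronometric functions. This includes the multiplicative noise considered by AFN, random non-decision times, and populations whose members differ in the entire shape of $r$. In return, smoothness becomes an assumption on the competing model as well.

\begin{theorem}\label{T3}
Let two additive models $(U,\xi,R)$ and $(\hat U,\hat\xi,\hat R)$ with smooth utilities generate the same SCF-RT on $X$. Then $\hat u=cu+b$ for some $c>0$ and $b\in\RR$. Moreover, if $\xi=0$, then $\hat\xi=0$, and there are positive random variables $Y$ and $\hat Y$, independent of the utilities, such that $\hat Y\nabla U(x)$ and $Y\nabla\hat U(x)$ have the same distribution for every interior $x$.
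\end{theorem}

The proof uses Landau's theorem \citep[Chapter II, Theorem 5b]{Widder}: if the Laplace transform of a non-negative function on $[0,\infty)$ has a finite abscissa of convergence, then it has no analytic continuation to a neighborhood of that real point.

\begin{proof}
We may use the same $L$ and $\theta$ for both models. Write $a_t=a(\cdot,t)$ and $\hat a_t=\hat a(\cdot,t)$.

\emph{Step 1: Fechnerian shocks.} If $\xi=0$, then $a_t(0+)=0$ because $R(0+)=\infty$. Hence $H(x,y)(t)\to0$ as $x\to y$, for every $t$. If $\xi$ is Fechnerian, then $H(x,y)(t)\geq a_t(-L)>0$ for large $t$. So the two shocks are either both zero or both Fechnerian.

In the latter case, let $\Gamma$ and $\hat\Gamma$ be their distribution functions. The choice probability $\E\,\Gamma(U(x)-U(y))$ has gradient $\Gamma'(0)\nabla u(y)$ with respect to $x$ at $x=y$. Thus $\Gamma'(0)\nabla u=\hat\Gamma'(0)\nabla\hat u$, which proves the claim.

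From now on, let $\xi=\hat\xi=0$, and put $b_t=a_t+\hat a_t$. Then $b_t(v)=0$ for $v\leq0$, $b_t(0+)=0$, and $b_t(v)\uparrow2$ as $t\to\infty$ for every $v>0$. Constants below do not depend on $t$.

\emph{Step 2: Exchanging the noise.} Fix interior points $x$ and $y$. Let $e$ have a bounded density on the unit ball, and let $f$ be uniform on it, both independent of the utilities. Take independent random variables $Z,\hat Z,Y,\hat Y$ distributed, respectively, as
\[\nabla U(x)\cdot e,\qquad\nabla\hat U(x)\cdot e,\qquad|\nabla U(y)\cdot f|,\qquad|\nabla\hat U(y)\cdot f|.\]
They are bounded by $L$ and have finite absolute moments of order $-\theta$. Both models give the same value of $\E\,H(x+\tau e/2,x-\tau e/2)(t)$. By Taylor's theorem and Lemma \ref{L2}, for small $\tau\geq0$,
\begin{align}
|\E\,a_t(\tau Z)-\E\,\hat a_t(\tau\hat Z)|&\leq C\tau^{2\theta}b_t(L\tau),\label{e.Z}\\
|\E\,a_t(\tau Y)-\E\,\hat a_t(\tau\hat Y)|&\leq C\tau^{2\theta}b_t(L\tau).\label{e.Y}
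\end{align}
The second inequality follows like the first, since $\E\,a_t(\tau Y)=2\E\,a_t(\tau\nabla U(y)\cdot f)$.

Write $\approx$ for equality up to $C\delta^{2\theta}b_t(L^2\delta)$, for small $\delta>0$. Use (\ref{e.Z}) with $\tau=\delta\hat Y$ or $\delta Y$, and (\ref{e.Y}) with $\tau=\delta\hat Z^+$ or $\delta Z^+$. Averaging gives
\begin{align*}
\E\,a_t(\delta Z\hat Y)&\approx\E\,\hat a_t(\delta\hat Z\hat Y)\approx\E\,a_t(\delta\hat ZY),\\
\E\,\hat a_t(\delta Z\hat Y)&\approx\E\,a_t(\delta ZY)\approx\E\,\hat a_t(\delta\hat ZY).
\end{align*}
Let $b_t^\circ$ equal $b_t$ on $(0,1]$ and zero elsewhere, and define $\Delta_t(\delta)=\E\,b_t^\circ(\delta Z\hat Y)-\E\,b_t^\circ(\delta\hat ZY)$. Then $|\Delta_t|\leq2$. Adding the two lines shows that, for some $\delta_0\in(0,1/L^2]$,
\begin{equation}\label{e.Delta}
|\Delta_t(\delta)|\leq C\delta^{2\theta}b_t(L^2\delta)\quad\text{for }0<\delta\leq\delta_0.
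\end{equation}

\emph{Step 3: Transforms.} For complex $\alpha$, define
\begin{gather*}
\Psi(\alpha)=\E\big[(Z\hat Y)^\alpha;\,Z>0\big]-\E\big[(\hat ZY)^\alpha;\,\hat Z>0\big],\\
M_t(\alpha)=\int_0^1b_t(v)\,v^{-\alpha-1}dv,\qquad I_t(\alpha)=\int_0^\infty\Delta_t(\delta)\,\delta^{-\alpha-1}d\delta.
\end{gather*}
The function $\Psi$ is analytic for $\operatorname{Re}\alpha>-\theta$ and does not depend on $t$. In the variable $-\log v$, the function $M_t$ is the Laplace transform of a bounded non-negative function, evaluated at $-\alpha$. Let $\alpha_t\in[0,\infty]$ be the supremum of the real $\alpha$ for which it converges. Fubini's theorem and a change of variables give
\begin{equation}\label{e.mellin}
I_t(\alpha)=\Psi(\alpha)M_t(\alpha)\quad\text{for }-\theta<\operatorname{Re}\alpha<\alpha_t,
\end{equation}
with absolute convergence. The part of $I_t$ over $(\delta_0,\infty)$ therefore converges absolutely whenever $\operatorname{Re}\alpha>-\theta$. By (\ref{e.Delta}), the part over $(0,\delta_0)$ does so whenever $\operatorname{Re}\alpha<\alpha_t+2\theta$. Hence $I_t$ is analytic on the strip $-\theta<\operatorname{Re}\alpha<\alpha_t+2\theta$.

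\emph{Step 4: $\Psi$ vanishes identically.} Suppose not. Then $\Psi$ has no zero in some real interval $(0,\alpha^*]$. We claim that $\alpha_t>\alpha^*$ for all $t$.

If $0<\alpha_t\leq\alpha^*$, then $I_t/\Psi$ continues $M_t$ analytically to a neighborhood of $\alpha_t$, contradicting Landau's theorem. If $\alpha_t=0$, then $I_t/\Psi$ continues $M_t$ to a neighborhood of zero with at most a pole there. But as $\alpha\uparrow0$ along the real line,
\[|\alpha|M_t(\alpha)=\int_0^1b_t(v)\,|\alpha|v^{|\alpha|-1}dv\to b_t(0+)=0.\]
So there is no pole, and Landau's theorem is contradicted again. This proves the claim.

We may now evaluate (\ref{e.mellin}) at $\alpha^*$. Splitting the integral at any $\zeta\in(0,\delta_0]$ and using (\ref{e.Delta}),
\[|\Psi(\alpha^*)|\,M_t(\alpha^*)\leq C\zeta^{2\theta}M_t(\alpha^*)+2\zeta^{-\alpha^*}/\alpha^*.\]
For small $\zeta$, this bounds $M_t(\alpha^*)$ uniformly in $t$. But $b_t\uparrow2$ on $(0,1]$, so $M_t(\alpha^*)\to\infty$ by monotone convergence. This contradiction shows that $\Psi\equiv0$.

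\emph{Step 5: Conclusion.} For imaginary $\alpha$, uniqueness of Fourier transforms shows that the distributions of $Z\hat Y$ and $\hat ZY$ agree on $(0,\infty)$. Replacing $e$ by $-e$ shows that they agree on $(-\infty,0)$, and hence everywhere. Let the distribution of $e$ concentrate at an arbitrary point of the open unit ball. By the Cram\'er--Wold theorem, $\hat Y\nabla U(x)$ and $Y\nabla\hat U(x)$ have the same distribution, where $Y$ and $\hat Y$ are taken independent of the utilities and do not depend on $x$. Taking expectations gives $\nabla\hat u=c\nabla u$ with $c=\E\hat Y/\E Y>0$.
\end{proof}

The second part of the theorem says that, when $\xi=0$, the distribution of marginal utilities is also identified up to independent random scale factors. Some such ambiguity is unavoidable, because an independent random scale of utility can be absorbed into $R$.

If quick responses to tiny utility differences are rare enough, marginal utility can be read off the data directly.

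\begin{proposition}\label{P1}
Consider an additive model with $\xi=0$ that satisfies (R.1), and suppose that $N_t=\int_0^\infty a(v,t)v^{-2}dv$ is finite for every $t$. For almost every $x$, all $e\neq0$, and all $\rho>0$ with $x+\rho e\in X$,
\[\nabla u(x)\cdot e=\lim_{t\to\infty}\frac1{N_t}\int_0^\rho\frac{H(x+\tau e,x)(t)-H(x,x+\tau e)(t)}{\tau^2}\,d\tau.\]
\end{proposition}

The finiteness condition always holds if $R=r$ is deterministic, since then $N_t=1/r^{-1}(t)$. The unknown $N_t$ is common to all points and directions, so it cancels in ratios. In words, the analyst counts the net votes cast before a late deadline and weights each comparison by the inverse square of the distance between the options.

\section{Applications to Behavioral Models}\label{S4}

\subsection{Models from Economics}

A random parameter model has $U(x)=\phi(x,\beta)$ for a random parameter vector $\beta$. If $\phi$ is continuously differentiable and $\beta$ has compact support, then (R.1) holds. If one attribute always has positive marginal utility, (R.2) holds along any segment in that direction. Theorem \ref{T1} then applies, although the analyst knows neither $\phi$ nor the dimension or distribution of $\beta$.

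A finite set of outcomes without attributes can be connected by lotteries. Let the utilities of $d+1$ outcomes have an arbitrary bounded joint distribution, let $X$ be the simplex of lotteries, and let $U$ be expected utility. If one outcome always beats another by at least a fixed margin, as a cash prize beats nothing, then $U$ is regular. Finitely many lotteries then reveal the mean utilities of all outcomes to any precision. The analyst does not need to assume expected utility to reach this conclusion.

Adding a logistic or normal shock gives mixed logit or mixed probit. For these data, the whole model is revealed.

\begin{proposition}\label{P2}
Let $H$ be generated on $X$ by an additive model with regular $U$, a centered logistic or normal shock $\xi$, and deterministic $R=r_0$. For every RUM-CF $(w,\tilde v,r)$ that rationalizes $H$, there is a $c>0$ such that $w-cu$ is constant, $r(cv)=r_0(v)$ for all $v>0$, and each $\tilde v(x,y)$ is distributed as $c\,(U(x)-U(y)+\xi)$.
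\end{proposition}

An analyst who starts from the unrestricted class thus learns the noise distributions from the data. She has also calibrated the chronometric function. Any further option, with arbitrary noise, can be valued from one choice problem governed by the same function.

\subsection{Models from Psychology}

In a drift-diffusion model \citep{Ratcliff}, evidence follows a Brownian motion that starts at zero, with drift $\mu(v)$ and variance $\sigma^2$, until it hits one of two barriers $\pm B(t)$. Let the barriers be constant or collapsing, and let $\mu$ be any odd, strictly increasing function of the realized utility advantage.

Raising $v$ raises every evidence path. A path that hit the upper barrier first, and by time $t$, still does so. Hence $a(v,t)$ is non-decreasing in $v$. The odds of the upper barrier conditional on stopping at $t$ are $\exp(2\mu(v)B(t)/\sigma^2)$ \citep{FSS}, so $a(v,\infty)>a(-v,\infty)$ for $v>0$. Both properties survive if barriers and non-decision times are drawn independently of $U$ and of the evidence.

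These models therefore define response functions. Under the conditions of Theorem \ref{T1} or \ref{T2}, any RUM-CF that fits their data on a fine grid has approximately the true mean utility, even if drift is not linear in utility. We do not claim that such a fit always exists.

\section{Relation to the Literature}\label{S5}

\subsection{Response Times}

AFN show that their criterion recovers all preferences on observed pairs when the true noise is symmetric (their Proposition 4). Theorems \ref{T1} and \ref{T2} are completeness results of the same kind. They require a rich domain, but they cover asymmetric noise and deliver cardinal utility.

\citet{LN} apply the chronometric approach to surveys. \citet{BLN} give a general characterization of the properties of latent distributions that response times detect, in terms of invariance under the transformations that the analyst cannot rule out. Ratios of mean utility differences are not invariant under odd increasing transformations. Our results show that, for regular data on a rich domain, they are invariant under those transformations that preserve (RUM.1).

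A second strand obtains magnitudes from a specified decision process \citep{FNSS,EFJ}. The closest contribution is \citet{EFHJ}, who consistently estimate the mean preference of a heterogeneous population from anonymous responses. Their main results assume a drift-diffusion process with a common constant barrier and with drift equal to the utility difference. Under this assumption they need no rich domain, and they provide estimators. We study identification and leave the response process unspecified.

\subsection{Cardinal Measurement}

It is classical that an ordering of utility differences on a rich domain determines cardinal utility \citep{SW,Debreu}. \citet{ES} obtain such an ordering from deterministic response times. \citet{KvL} and \citet{AC} prove finite approximation results for the related problem of ordinal embedding. The chaining and compactness arguments in Steps 1 and 2 of Theorem \ref{T1} parallel those of \citet{AC}. In all of this work, the ordering of the relevant differences is observed. Here it is not, since a pair with a larger mean difference can be decided more slowly, or mostly in the wrong direction.

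Counting just perceptible increments to compare utilities across people goes back to \citet{Edgeworth} and \citet{Ng}. In Proposition \ref{P1}, a deadline plays the role of the perception threshold. Its inverse-square weight is the one used by \citet{Nguyen} to recover gradient norms from threshold exceedances. The Fechnerian case of Theorem \ref{T3} is the familiar construction of a scale from the local slope of the psychometric function.

Equation (\ref{e.k}) is a Cauchy equation in expectation. \citet{ABM} study a related equation in distribution for sums of independent variables. Our exchange of the two noise distributions resembles the cross-relation method of blind deconvolution \citep{Xu}, which removes an unknown common input by commuting two convolutions.

\section{Conclusion}\label{S6}

A chronometric function of unknown shape appears to supply only ordinal information about each realized utility difference. For regular behavior on a rich domain, the requirement that mean differences add up turns this information into a cardinal scale. Response times can then establish that the option chosen less often is the better one, and by how much.

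Several limits remain. We treat the distributions of choices and response times as known, so sampling error is not addressed. The mesh in Theorem \ref{T1} is not explicit, and we do not claim that the rate in Theorem \ref{T2} is sharp. Slopes are bounded, which excludes untruncated normal random coefficients. Finally, one response function applies to all pairs, including pairs of similar options, and noise in response times is independent of utility. The first requirement can fail when some comparisons are simpler than others \citep{Goncalves}. The second is what makes utility units comparable across people.

\section*{Appendices}
\appendix

\section{Omitted Proofs}

\subsection{Proof of Lemma \ref{L1}}

We have $\PP[\tilde v(x,y)\geq s]=H(x,y)(r(s))$ for all $s>0$. If $r(s)>0$, this follows from strict monotonicity of $r$. If $r(s)=0$, both sides are zero, because the left-hand side is at most $H(x,y)(0)$. Integrating over $s$ and using Tonelli's theorem,
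\[\E\,\tilde v(x,y)^+=\int_0^\infty H(x,y)(r(s))\,ds=\E\,A\big(U(x)-U(y)\big).\]
This proves (\ref{e.A}). Subtracting the same identity for $(y,x)$ and using (RUM.1) and (RUM.2) gives (\ref{e.k}). Since $A$ is non-decreasing, $k$ is odd and non-decreasing. For $v>0$, the difference $a(v,r(s))-a(-v,r(s))$ is non-negative and has a positive limit as $s\downarrow0$. Hence $k(v)>0$. \hfill$\qedsymbol$

\subsection{Proof of Corollary \ref{C1}}

For the first claim, apply Theorem \ref{T1} with $\eta<(\bar u(x)-\bar u(y))/2$. For the second, restrict the RUM-CF to arbitrarily fine grids that contain a given point $x$. Theorem \ref{T1} gives $w(x^*)>w(y^*)$ and $\bar w(x)=\bar u(x)$. \hfill$\qedsymbol$

\subsection{Proof of Lemma \ref{L2}}

Conditional on $g$, the variable $g\cdot e$ lies in $[-|g|,|g|]$ and has a density bounded by $C/|g|$. Since $\theta<1$, the conditional expectation of $|g\cdot e|^{-\theta}$ is at most $C|g|^{-\theta}$. This proves the first claim.

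Extend $k$ by the constants $k(-\rho)$ and $k(\rho)$ outside $[-\rho,\rho]$, and let $K=k(\rho)-k(-\rho)$. Put $j(z)=k(z+|\tau|\zeta)-k(z-|\tau|\zeta)$. Then $0\leq j\leq K$ and $\int j(z)\,dz=2|\tau|\zeta K$. By monotonicity, $|k(V)-k(\tau g\cdot e)|\leq j(\tau g\cdot e)$. Conditional on $g$, the expectation of this bound is at most
\[K\min\{1,C\zeta/|g|\}\leq CK\zeta^\theta|g|^{-\theta}.\]
Averaging over $g$ completes the proof. \hfill$\qedsymbol$

\subsection{Proof of Proposition \ref{P1}}

By monotone convergence, $N_t\to\infty$. A change of variables gives $\int_0^\infty a(c\tau,t)\tau^{-2}d\tau=c^+N_t$ for all $c\in\RR$. At almost every $x$, $U$ is almost surely differentiable. Fix such an $x$ and a realization that is differentiable there. Put $Z=\nabla U(x)\cdot e$ and $V(\tau)=U(x+\tau e)-U(x)$.

For each $\zeta>0$ there is a $\tau_0\in(0,\rho]$ with $\tau(Z-\zeta)\leq V(\tau)\leq\tau(Z+\zeta)$ for $\tau\leq\tau_0$. Since $a\leq1$, the range $\tau>\tau_0$ contributes at most $1/\tau_0$ to any of the integrals, which is negligible relative to $N_t$. Hence
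\[\frac1{N_t}\int_0^\rho a(V(\tau),t)\,\tau^{-2}d\tau\to Z^+.\]
The left-hand side is at most $L|e|$, so we may take expectations. Subtracting the same statement for $-V$ gives the formula. \hfill$\qedsymbol$

\subsection{Proof of Proposition \ref{P2}}

Choose the unit of true utility so that $\xi$ is standard normal or standard logistic. Let $h$ be the odd function with $h(z)=r^{-1}(r_0(z))$ for $z>0$. The identity $\PP[\tilde v(x,y)\geq s]=H(x,y)(r(s))$ shows that $\tilde v(x,y)$ is distributed as $h(U(x)-U(y)+\xi)$. Likewise, $A(v)=\E\,h(v+\xi)^+$. Thus $k(v)=\E\,h(v+\xi)$, with absolute convergence for $|v|\leq1/L$.

By Corollary \ref{C1}, $w-cu$ is constant for some $c>0$. Put $f(z)=h(z)-cz$ and $\ell(v)=\E\,f(v+\xi)=k(v)-cv$. By (\ref{e.k}), $\E\,\ell(U(x)-U(y))=0$ for all $x,y$. In the normal case,
\[\ell(v)=\frac{e^{-v^2/2}}{\sqrt{2\pi}}\int_{-\infty}^{\infty} f(z)\,e^{-z^2/2}e^{vz}\,dz.\]
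In the logistic case,
\[\ell(v)=e^v\int_0^\infty\frac{f(\log s)}{(e^v+s)^2}\,ds=e^v\int_0^\infty p\,e^{-pe^v}\left[\int_0^\infty e^{-ps}f(\log s)\,ds\right]dp.\]
These Laplace transforms converge absolutely for $v$ near zero, so $\ell$ is analytic there.

If $\ell$ did not vanish identically near zero, it would have a constant strict sign on some interval $(0,\zeta)$. By (R.1) and (R.2), two close points on the segment from $y^*$ to $x^*$ satisfy $U(x)-U(y)\in(0,\zeta)$ almost surely. This contradicts $\E\,\ell(U(x)-U(y))=0$. Hence $\ell$ vanishes near zero. Uniqueness of Laplace transforms, applied twice in the logistic case, gives $f=0$ almost everywhere. Since $h$ is continuous, $h(z)=cz$ for all $z$, and the claims follow. \hfill$\qedsymbol$

\section{Additional Material}\label{AppB}

Both examples use $X=[0,1]$ and an additive model with $\xi=0$ and deterministic $R=r_0$. For an odd increasing bijection $h$ of $\RR$, the variables $\tilde v(x,y)=h(U(x)-U(y))$ and the chronometric function $r_0\circ h^{-1}$ reproduce the data. They form a RUM-CF whenever their means satisfy (RUM.1).

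\subsection{The Role of the Reference Pair}

Let $U(x)=Zx$, where $Z=4$ with probability $1/3$ and $Z=-1$ otherwise. Then $U$ is smooth and satisfies (R.1), and $u(x)=2x/3$. Choose $h$ with $h(v)=\sqrt v-v/5$ on $[0,4]$, where this function is strictly increasing. For $x>y$,
\[\E\,h(Z(x-y))=\Big(\frac23-\frac23\Big)\sqrt{x-y}-\frac{2}{15}(x-y).\]
So the data on all of $X$ are also rationalized with $w=-u/5$. Condition (R.2) in Theorem \ref{T1} and the clear choice in Theorem \ref{T2} therefore cannot be omitted.

\subsection{The Role of Continuity}

Let $U(x)=x+J\,\mathbf 1\{x>\Theta\}$, where $\Theta$ is uniform on $[0,1/2]$ and, independently, $J=3$ with probability $2/3$ and $J=-6$ otherwise. Then $u(x)=x$. With $y^*=1/2$ and $x^*=1$, condition (R.2) holds and the choice of $x^*$ over $y^*$ is clear.

All absolute utility differences lie in $[0,4]\cup[5,6]$. Choose $h$ with $h(v)=v$ on $[0,4]$ and $h(v)=v+3$ on $[5,6]$. This amounts to replacing the jump $-6$ by $-9$. The data are thus also rationalized with $w(x)=x-\min\{2x,1\}$, which reverses every preference on $[0,1/2]$. Smoothness of mean utility therefore cannot replace the conditions on realized utility.

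\end{document}
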